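# MARGINS ARE GENERIC: LONG-RUN OFF-POLICY EVALUATION AGAINST THRESHOLD OPPONENTS IN STATIONARY MIXING GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An opponent that switches behavior when the learner's occupancy crosses a threshold makes policy values discontinuous. Existing off-policy guarantees therefore assume a margin between the induced occupancies and the thresholds. Feedback can steer the occupancy toward a threshold, so it is unclear whether any margin survives a long deployment.

We prove that one almost always does. We consider stationary games with one-step mixing, and opponents that choose among finitely many responses by thresholding exponentially discounted occupancy scores. Mix any stationary policy, at rate $u$, with an anchor policy that stays off the thresholds. For all $u$ outside a set of Hausdorff dimension zero, the margin is positive over the infinite horizon. The rates with margin below $\varepsilon$ have measure at most $C\varepsilon^\alpha$, with constants independent of the numbers of states and actions. Given the response rule and a mixing bound, covering logs of fixed length with no exact threshold ties then certify the expected reward at every future stage at rate $n^{-1/2}$.

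The uniform exponent is necessarily small. For one randomly shifted threshold, its optimal value is $\exp(-\widetilde\Theta(\tau))$, where $\tau$ is the mixing time. Our main argument is an entropy decrement and uses no linearity. It also shows that a piecewise contraction of a bounded complete metric space, with finitely many pieces cut out by Hölder functions, is asymptotically periodic for all threshold shifts outside a set of dimension zero.

## 1 INTRODUCTION

Off-policy evaluation (OPE) against an adaptive opponent must account for the response that deployment causes. Anonymous (2027) model this response by a finite state $z_h^\pi$, computed by a specified rule from the learner's population occupancies. Write $v_h(\pi)$ for the expected stage-$h$ reward under the induced response. The induced-response value is

$$V_{\rm cf}^H(\pi)=\sum_{h=1}^H v_h(\pi). \tag{1}$$

Their estimator recovers the response path in one forward pass. It assumes that the path keeps a margin $\gamma$ from every decision boundary, and its sample requirement grows like $H^4/\gamma^2$. A deployment usually lasts much longer than the experiment that precedes it, so the behavior of $\gamma$ as $H\to\infty$ determines whether the method applies.

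That behavior can be very bad. Consider three states, *pending*, *in* and *out*, with all mass initially pending. At each stage the opponent compares $p_h(\text{in})+p_h(\text{pending})/2$ with a threshold $u\in[0,1]$. If this quantity is below $u$, half of the pending mass moves in. Otherwise half moves out. The population performs a binary search for $u$, and the margin over $H$ stages is at most $2^{-H}$ for **every** threshold. Drawing $u$ at random does not help, because each response reveals information about the draw.

This game never forgets its past. Suppose instead that the past is forgotten at rate $\lambda<1$. With $K$ response states, there are $K^k$ histories of length $k$, and each endangers a set of thresholds of width about $\lambda^k$. A union bound succeeds only when $K\lambda<1$. We show that every $\lambda<1$ suffices. Our contributions are:

- We prove a general principle for finite-response feedback with exponential forgetting. If a random parameter makes near-ties unlikely for each fixed history, it makes them unlikely along the entire closed-loop path (Theorem 4.1).
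- In every stationary mixing game whose threshold rule has an anchor, all exploration rates outside a zero-dimensional set have a positive infinite-horizon margin. The accompanying tail bound is uniform over games (Theorem 4.2).
- We give a finite certificate for all future stages. Its validity needs no margin. Under coverage and tie-free logs, its width is $O(n^{-1/2})$ at each of these rates, with no dependence on the deployment horizon (Theorem 4.3).
- Neither stationarity nor mixing can be dropped. For threshold shifts, the dependence of $\log(1/\alpha)$ on the mixing time is optimal up to logarithmic factors (Section 5).
- We obtain generic asymptotic periodicity for piecewise contractions with Hölder boundaries, without assuming linearity, injectivity or finite dimension (Theorem 6.2).

The guarantees concern the perturbed policy, which is the one to be deployed. Its value need not be close to that of the unperturbed policy. The main estimator requires the response rule to be known. Proposition 6.1 treats an unknown rule under a stronger logging design.

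## 2 Related Work

**Adaptive opponents and decision-dependent environments.** The response-state model, its two coverage coefficients, forward recovery and the random-stage kernel estimator come from Anonymous (2027). That work allows stage-dependent games without mixing and assumes the margin. We restrict the game and prove the margin. Policy regret (Arora et al., 2012; Nguyen-Tang & Arora, 2024) and performative reinforcement learning (Mandal et al., 2023; Mandal, 2026) study induced responses under continued interaction.

**Piecewise contractions.** The closest dynamical result is due to Chazelle (2018). His Markov influence systems select a transition matrix by thresholding the current distribution. He proves that irreducible systems are almost always asymptotically periodic under threshold perturbations. Almost-sure periodicity for such linear systems is therefore his result.

Almost-sure results are also known on the interval (Nogueira et al., 2014), for planar similarities (Bruin & Deane, 2009), and for multidimensional families satisfying additional criteria, with applications to affine maps on polyhedral partitions (Gaivão & Pires, 2024). Jain & Liverani (2025) prove topological genericity for piecewise injective maps. Individual systems can have positive entropy (Kruglikov & Rypdal, 2006).

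We borrow from this literature the plan of counting itineraries and then taking a union bound. To our knowledge, the dimension-free tail bound, its near-optimal exponent, the policy perturbation result and the generality of Theorem 6.2 are new.

**Smoothing and entropy.** Our use of a random perturbation follows smoothed analysis (Spielman & Teng, 2004). Block et al. (2023) control piecewise affine systems using fresh noise at each step, whereas here one draw must serve forever. The inequality that converts mutual information into a loss of entropy rate is Tao's (2016) entropy decrement argument. We apply it to the information that responses carry about the perturbation.

## 3 Problem and Response Structure

**Stationary mixing game.** The game has $S$ states, $A$ learner actions and $B$ opponent actions. It has a known initial law $\rho$, a stationary kernel $P$, and rewards in $[0,1]$ drawn from a stationary law with mean $r(s,a,b)$. We assume that, for some $\lambda\in(0,1)$,

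$$\tfrac12\|P(\cdot\mid x)-P(\cdot\mid x')\|_1\le\lambda\quad\text{for all state-joint-action triples }x,x'. \tag{2}$$

This holds, for example, if a fraction $1-\lambda$ of the population is replaced at each stage. We call $\tau=1/(1-\lambda)$ the mixing time. Target policies are stationary. Write $p_h$ for the state law and $d_h(s,a)=p_h(s)\pi(a\mid s)$, with $d_h=d_1$ for $h\le0$.

**Definition 3.1 (Threshold opponent).** *There are a set $\mathcal Z$ of $K\ge2$ response states, a kernel $g(b\mid s,z)$, and $m$ scores*

$$y_{j,h}=\sum_{i\ge0}\langle\psi_{j,i},d_{h-i}\rangle-\theta_j,\qquad \|\psi_{j,i}\|_\infty\le\lambda^i,\quad|\theta_j|\le1.$$

*The response state $z_h$ is a fixed function of the indicators $\mathbf 1\{y_{j,h}\ge0\}$, and the opponent plays $g(\cdot\mid s,z_h)$. The infinite-horizon margin is $\gamma(\pi)=\inf_{h\ge1}\min_j|y_{j,h}|$.*

Using one $\lambda$ for both the game and the opponent's memory loses nothing, since we can take the larger rate. The definition includes polyhedral rules on the current occupancy. It also includes discounted fictitious play, where the scores are the opponent's payoff differences against a weighted average of past action frequencies.

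**Definition 3.2 (Anchor).** *A stationary policy $\pi^\circ$ is a $\kappa$-anchor, for $\kappa>0$, if all its scores have absolute value at least $\kappa$ for every sequence of state laws.*

This is a property of the response rule alone. If the scores depend only on action frequencies, any state-independent policy with no zero score is an anchor. If a rival reacts when the high-price frequency reaches $1/2$, always charging the high price is a $1/2$-anchor.

**Offline data and coverage.** We observe $2n$ independent policy-labeled episodes of length $H_0\ge1$. Labels come from a finite menu $\Pi_{\log}$ of Markov policies, each with probability at least $\nu_{\min}$. Response states are not recorded, and $P,r,g$ are unknown. Let $\gamma_{\log}$ be the smallest absolute score over the logging policies and their $H_0$ stages.

Let $\bar d(s,a,b)$ and $\bar d(s,z)$ be the logging occupancies averaged over these stages. With $0/0=0$, define

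$$C_{\rm cf}(\pi)=\sup_{h,s,a,b}\frac{d_h(s,a)g(b\mid s,z_h)}{\bar d(s,a,b)},\qquad C_{\rm sr}(\pi)=\sup_{h,s}\frac{p_h(s)}{\bar d(s,z_h)}.$$

## 4 Generic Margins and End-to-End Evaluation

**Feedback systems.** The central statement does not refer to a game. For a parameter $u\in[0,1]$ and a finite word $w$ over $\mathcal Z$, let $y_1(u,w),\dots,y_m(u,w)$ be real scores. A fixed function of their signs selects a letter $\sigma(u,w)$. Put

$$\Delta(u,w)=\min_j|y_j(u,w)|,\qquad z_h=\sigma(u,z_{1:h-1}),\qquad\gamma(u)=\inf_h\Delta(u,z_{1:h-1}).$$

**Theorem 4.1 (Anti-concentration survives feedback).** *Let $\mu$ be a Borel probability measure on $[0,1]$. Suppose that $L\ge1$, $\omega\in(0,1/2]$ and $\xi\in(0,1]$ satisfy the following conditions.*

- **(F)** *If $w,w'$ end in the same $k$ letters, then $|y_j(u,w)-y_j(u,w')|\le Le^{-\omega k}$.*
- **(P)** *Each map $u\mapsto y_j(u,w)$ is $L$-Lipschitz.*
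- **(N)** *For every fixed $w$ and $\varepsilon>0$, $\mu\{u:\Delta(u,w)\le\varepsilon\}\le L\varepsilon^\xi$.*

*Then there are $C$ and $\alpha>0$, depending only on $K,L,\omega,\xi$, such that*

$$\mu\{u:\gamma(u)<\varepsilon\}\le C\varepsilon^\alpha\qquad\text{for all }\varepsilon>0. \tag{3}$$

*With $\beta=\omega\xi/(2\log K)$, one can take $\log(1/\alpha)=O(\beta^{-1}\log^2(1/\beta))$.*

**Proof sketch.** The argument has three steps, given in full in Appendix A.

1. A near-tie at precision $e^{-\omega k}$ means that the last $k$ responses carry order $k$ bits of information about $u$. Frequent near-ties make successive windows repeat this information, which lowers the entropy per letter of longer windows.
2. Entropy per letter starts at no more than $\log K$, so it cannot fall substantially at many scales. Near-ties must become rare at a fine enough precision.
3. Response paths branch only at near-ties. Few paths remain, and a union bound over them succeeds.

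**Theorem 4.2 (Generic infinite-horizon margin).** *Fix a game satisfying (2), a threshold opponent and a stationary policy $\pi$. Consider either of the following families, indexed by $u\in[0,1]$.*

*(a) The learner plays $\pi_u=(1-u)\pi+u\pi^\circ$, where $\pi^\circ$ is a $\kappa$-anchor.*

*(b) The learner plays $\pi$, and each threshold $\theta_j$ is replaced by $\theta_j+u$.*

*In both cases $\{u:\gamma(u)=0\}$ is closed and has Hausdorff dimension zero. Outside this set, the response path is eventually periodic. Bound (3) holds for Lebesgue measure, with constants depending only on $K,m,\lambda$ and, in case (a), $\kappa$. In case (b), $\log(1/\alpha)=O(R\log^2R)$ with $R=4\tau\log K$.*

*If a $\kappa$-anchor exists, a uniformly random stationary policy has margin below $\varepsilon$ with probability at most $SA\,C\varepsilon^\alpha$, with the constants of case (a).*

Case (a) makes no genericity assumption about the game or the thresholds. The only random quantity is chosen by the learner, once.

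**Estimators.** Put $\iota=\log(9SABKmH_0|\Pi_{\log}|/\delta)$. Use the first $n$ episodes to estimate each logging score by its sample mean. Accept the response label of a policy-stage pair if all its estimated scores exceed $\tau\sqrt{2\iota/n_0}$ in absolute value, where $n_0$ is the policy's episode count.

From each remaining episode retain one uniformly random stage. Form counts $N(s,a,b)$ and, using accepted labels only, $N(s,z)$. Define

$$\Gamma(s,a,b)=\min\Big\{2,\,4\sqrt{\tfrac{S\iota}{N(s,a,b)}}\Big\},\qquad\Lambda(s,z)=\min\Big\{2,\,2\sqrt{\tfrac{B\iota}{N(s,z)}}\Big\}.$$

Let $\widehat r,\widehat g$ be empirical averages, with arbitrary valid values on empty cells. Let $\widehat P$ be any kernel satisfying (2) whose rows with $\Gamma<2$ lie within $\Gamma/2$ of the empirical rows in $\ell_1$. Finding it is a linear program. We abstain if the program is infeasible.

**Algorithm 1** Certified evaluation at all horizons

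1. Set $\widehat p_1=\rho$, $e_1=0$ and $k=\lceil2\tau\log(6\tau n)\rceil$.
2. For $h=1,2,\dots$:
   - If the $k$ labels preceding $h$ also preceded an earlier stage $t$, go to step 3.
   - Compute the plug-in scores. **Abstain** if $\min_j|\widehat y_{j,h}|\le\tau\max_{i\le h}e_i+1/n$.
   - Compute $\widehat z_h$, $\widehat v_h$ and $\widehat p_{h+1}$ in the estimated model.
   - Let $\Xi_h$ be the mean of $\Gamma(s,a,b)+\Lambda(s,\widehat z_h)$ under the estimated stage-$h$ joint occupancy. Set $e_{h+1}=\lambda e_h+\Xi_h$.
3. Extend $\widehat v_t,\dots,\widehat v_{h-1}$ periodically. Return the sequence and the width $\widehat\epsilon=\max_{i<h}(e_i+\Xi_i)+1/n$.

The loop ends within $K^k+k+1$ stages, which is polynomial in $n$ for fixed $K$ and $\tau$.

**Theorem 4.3 (End-to-end certificate).** *Assume (2) and Definition 3.1, with $\rho$, $\lambda$ and the response rule known. With probability at least $1-\delta$, the following hold simultaneously for all stationary policies $\pi$.*

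*(i) If Algorithm 1 does not abstain, then $\sup_{h\ge1}|\widehat v_h-v_h(\pi)|\le\widehat\epsilon$.*

*(ii) Put*

$$\epsilon_n=6\sqrt{C_{\rm cf}(\pi)S^2AB\iota/n}+6\sqrt{C_{\rm sr}(\pi)SB\iota/n}.$$

*If $n\nu_{\min}\gamma_{\log}^2\ge32\tau^2\iota$ and $\gamma(\pi)\ge20\tau^3\epsilon_n$, then the algorithm does not abstain and $\widehat\epsilon\le20\tau^2\epsilon_n$.*

Part (i) bounds the error in $V_{\rm cf}^H/H$ for every $H$, and in the long-run average. Suppose that $\gamma_{\log}>0$ and an anchor exists. By Theorem 4.2, part (ii) applies for all large $n$ to every covered $\pi_u$ with $u$ outside a set of dimension zero. Randomizing the logging policies as well removes both margin assumptions.

**Corollary 4.4 (No margin assumption).** *In the setting of Theorem 4.3, suppose a $\kappa$-anchor exists. Form the target and each logging policy by mixing a stationary policy with the anchor at a rate drawn uniformly from $[0,u_0]$, where $0<u_0\le1$. Suppose the coverage coefficients have finite bounds valid for all draws, and use these bounds in $\epsilon_n$. Then Algorithm 1 returns a valid width of at most $20\tau^2\epsilon_n$, except with probability*

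$$\delta+\frac C{u_0}\left[(20\tau^3\epsilon_n)^\alpha+|\Pi_{\log}|\Big(\frac{32\tau^2\iota}{n\nu_{\min}}\Big)^{\alpha/2}\right].$$

*Proof.* Apply Theorem 4.2(a) to the target and to each logger. Then apply Theorem 4.3 conditionally on the drawn rates. □

## 5 When Margins Fail

**Proposition 5.1 (Mixing and stationarity are needed).** *If either (2) or stationarity of $P$ is dropped, there is a game with $K=2$ and $m=1$ in which $\gamma(u)=0$ for every threshold $u\in[0,1]$.*

*Proof.* In the binary-search game of Section 1, induction shows that $u$ lies in the closed interval from $p_h(\text{in})$ to $p_h(\text{in})+p_h(\text{pending})$. Its length is $2^{1-h}$, so $|y_h|\le2^{-h}$. For the second claim, take two states and let $P_h(1\mid s,a,b)=x_h$, where $(x_h)$ is dense in $[0,1]$. Every $P_h$ satisfies (2), and the score $p_h(1)-u$ has infimum zero in absolute value. □

The exceptional set in Theorem 4.2 can be uncountable. With two states, $P(1\mid s,b)=(s+b)/4$ and $b_h=\mathbf 1\{p_h(1)<u\}$, the dynamics form a contracted rotation. Such families have irrational rotation number, and hence aperiodic paths, at uncountably many parameters (Laurent & Nogueira, 2018).

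The small exponent is also unavoidable.

**Theorem 5.2 (The exponent is exponentially small).** *Let $J=\lfloor1/(18\log_2(1/\lambda))\rfloor\ge1$. Suppose that fixed $C,\alpha$ satisfy (3) for Lebesgue-uniform threshold shifts in all finite games obeying (2), against all threshold opponents with $K=2$ and $m=1$. Then $\alpha\le2^{1-J}$.*

For this class, the best exponent $\alpha^\star$ therefore satisfies

$$c\,\tau\le\log(1/\alpha^\star)\le c'\tau\log^2\tau$$

for large $\tau$. The construction stores digits of the threshold in the response sequence and rewrites them before they fade. Each doubling of the number of stored digits uses about a $1/\tau$ fraction of the sequence. The hard games have many states, so a better exponent may hold for fixed $S$.

## 6 Designed Systems and General Threshold Dynamics

Generic margins help even when the analyst cannot write down the response rule.

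**Proposition 6.1 (Unknown response rule).** *In family (a) of Theorem 4.2, log $n$ episodes of length $H$, each at its own independent uniform rate $u_i\in[0,1]$. Let $\widehat V(u)$ average the returns with $|u_i-u|\le n^{-1/3}$, and set it to zero if there are none. For every $H$,*

$$\int_0^1\frac{\mathbb E|\widehat V(u)-V_{\rm cf}^H(\pi_u)|}{H}\,du\le10\tau n^{-1/3}+C(9\tau^2n^{-1/3})^\alpha .$$

The estimator uses neither the game nor the scores. It does require logs as long as the deployment.

Theorem 4.1 also applies outside games.

**Theorem 6.2 (Piecewise contractions).** *Let $X$ be a nonempty bounded complete metric space. Let $F_z:X\to X$, $z\in\mathcal Z$, be finitely many maps with Lipschitz constants below one, and let $\ell_1,\dots,\ell_m:X\to\mathbb R$ be Hölder continuous. Define $f_u(x)=F_z(x)$, where $z$ is a fixed function of the indicators $\mathbf 1\{\ell_j(x)\ge u\}$. For all $u\in[0,1]$ outside a set of Hausdorff dimension zero, $f_u$ has finitely many periodic orbits and every orbit converges to one of them.*

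## 7 Discussion

In stationary mixing games with an anchor, one random choice of exploration rate supplies the margin that response recovery needs. Short covering logs then support conclusions about arbitrarily long deployments.

Three limitations remain. First, the root-$n$ rate begins at a sample size that depends on the realized margin. The uniform bound on that size is polynomial but can have enormous degree, so in practice one should rely on the data-driven certificate. Second, we have not determined the best exponent for policy perturbations or for a fixed number of states. Third, extrapolating from short logs still requires a correctly specified response rule.

## REFERENCES

Anonymous. Identification and off-policy evaluation in Markov games with adaptive opponents. Under review at ICLR, 2027.

R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: From regret to policy regret. *ICML*, 2012.

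A. Block, M. Simchowitz, and R. Tedrake. Smoothed online learning for prediction in piecewise affine systems. *NeurIPS*, 2023.

H. Bruin and J. H. B. Deane. Piecewise contractions are asymptotically periodic. *Proceedings of the AMS*, 137, 2009.

B. Chazelle. Toward a theory of Markov influence systems and their renormalization. *ITCS*, 2018.

J. P. Gaivão and B. Pires. Multi-dimensional piecewise contractions are asymptotically periodic. Preprint, 2024.

S. Jain and C. Liverani. Piecewise contractions. *Ergodic Theory and Dynamical Systems*, 2025.

B. Kruglikov and M. Rypdal. A piece-wise affine contracting map with positive entropy. *Discrete and Continuous Dynamical Systems*, 16, 2006.

M. Laurent and A. Nogueira. Rotation number of contracted rotations. *Journal of Modern Dynamics*, 12, 2018.

D. Mandal. Local and global stability in performative reinforcement learning. arXiv:2609.06467, 2026.

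D. Mandal, S. Triantafyllou, and G. Radanovic. Performative reinforcement learning. *ICML*, 2023.

P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

T. Nguyen-Tang and R. Arora. Learning in Markov games with adaptive adversaries: Policy regret, fundamental barriers, and efficient algorithms. *NeurIPS*, 2024.

A. Nogueira, B. Pires, and R. A. Rosales. Asymptotically periodic piecewise contractions of the interval. *Nonlinearity*, 27, 2014.

D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51, 2004.

T. Tao. The logarithmically averaged Chowla and Elliott conjectures for two-point correlations. *Forum of Mathematics, Pi*, 4, 2016.

T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. J. Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. HP Labs technical report, 2003.

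## A Proof of the Feedback Principle

Write $\mathbb H$ for Shannon entropy and $\mathbb I$ for mutual information. Let $w^{(k)}$ denote the last $k$ letters of $w$.

### A.1 Critical and admissible words

For $k\ge1$, split $[0,1]$ into $\lceil e^{\omega k}\rceil\le2e^{\omega k}$ equal cells. Let $[u]_k$ be the left endpoint of the cell containing $u$. For $|w|\ge k$, conditions (F) and (P) give

$$|y_j(u,w)-y_j([u]_k,w^{(k)})|\le2Le^{-\omega k}. \tag{4}$$

Call such a word **$k$-critical** for $u$ if $\Delta([u]_k,w^{(k)})\le3Le^{-\omega k}$. This depends only on $[u]_k$ and $w^{(k)}$. We use three facts.

- **(A1)** If $w$ is not $k$-critical, then $\sigma(u,w)=\sigma([u]_k,w^{(k)})$, by (4).
- **(A2)** A fixed $v\in\mathcal Z^k$ is $k$-critical on a set of $\mu$-measure at most $4L^2e^{-\omega\xi k}$. Indeed, criticality implies $\Delta(u,v)\le4Le^{-\omega k}$, and (N) applies.
- **(A3)** If $\omega(k'-k)\ge\log5$, every $k'$-critical word is $k$-critical. Two applications of (4) give $\Delta([u]_k,w^{(k)})\le2Le^{-\omega k}+5Le^{-\omega k'}$.

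Call $z_{1:T}$ **$k$-admissible** for $u$ if, for every $k\le t<T$, either $z_{1:t}$ is $k$-critical or $z_{t+1}=\sigma([u]_k,z_{t-k+1:t})$. Admissibility depends on $u$ only through $[u]_k$. It passes to contiguous subwords, and every admissible word extends to the right.

By (A1), the true path is $k$-admissible for every $k$. Hence the Borel function

$$\gamma^*(u)=\sup_k\ \inf\{\Delta(u,w):w\text{ is }k\text{-admissible for }u\}$$

satisfies $\gamma^*\le\gamma$. We prove (3) for $\gamma^*$.

Recall that $\beta=\omega\xi/(2\log K)$, so $\beta\le\xi/2$. Set

$$\eta=\beta/2,\qquad M=\lceil8/\beta^2\rceil,\qquad J=\lceil12\beta^{-1}\log(4/\beta)\rceil .$$

For an integer $k_0$, put $k_i=M^ik_0$, $k=k_J$ and $T=Mk$. Take $k_0$ large enough that

$$k_0\ge2M,\qquad k_0\ge\log_2(2T),\qquad\omega k_0\ge\log5,\qquad(T+1)e^{-\omega\xi T/4}\le e^{-\omega\xi k_0/2}. \tag{5}$$

These inequalities hold for all $k_0$ beyond a bound depending only on $K,\omega,\xi$.

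### A.2 Frequent near-ties are unlikely

Call $u$ **bad** if some $k$-admissible word $z_{1:T}$ has at least $\eta T$ indices $t\in[k,T)$ for which $z_{1:t}$ is $k$-critical. The bad set $\mathcal E$ is a union of cells.

**Lemma A.1.** $\mu(\mathcal E)\le4L^2e^{-\omega\xi k_0/2}$.

*Proof.* Suppose not. Fix a witnessing word for each bad cell. Draw $U$ from $\mu(\cdot\mid\mathcal E)$ and extend its witness to a $T$-periodic sequence $(X_t)_{t\in\mathbb Z}$. Independently, draw $\Theta$ uniformly from $\{1,\dots,T\}$. For $0\le i\le J$, define

$$U_i=[U]_{k_i},\qquad W_i=X_{\Theta-k_i+1:\Theta},\qquad E_i=\frac{\mathbb H(W_i)}{k_i\log K}\in[0,1].$$

Shifting a window does not change its joint law with $U$. Also $\mathbb H(U_i)\le\omega k_i+\log2$, and $\omega\le\log K$.

Let $f_i$ be the probability that $W_i$ is $k_i$-critical for $U$. By (A3) and the definition of badness, $f_i\ge\eta$. Fix $i<J$.

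*Near-ties carry information.* The critical event is a function of $(W_i,U_i)$ and has probability $f_i$ under their joint law. By (A2), its probability under the product of the marginals is at most

$$4L^2e^{-\omega\xi k_i}/\mu(\mathcal E)\le e^{-\omega\xi k_i/2}.$$

Data processing and the inequality $\mathrm{kl}(f,q)\ge f\log(1/q)-\log2$ give

$$\mathbb I(W_i;U_i)\ge f_i\,\omega\xi k_i/2-\log2 .$$

*Repeated information lowers entropy.* The window $W_{i+1}$ consists of $M$ shifted windows of length $k_i$. Therefore

$$\mathbb H(W_{i+1})\le\mathbb H(U_i)+M\,\mathbb H(W_i\mid U_i)=\mathbb H(U_i)+M\big[\mathbb H(W_i)-\mathbb I(W_i;U_i)\big].$$

Divide by $Mk_i\log K$. Since $k_0\ge2M$ and $2/M\le\beta\eta/2$,

$$E_{i+1}\le E_i-\beta f_i+\frac1M+\frac2{k_0}\le E_i-\frac{\beta f_i}2. \tag{6}$$

*Entropy requires near-ties.* Reveal $\Theta$, $U_i$ and the first $k_i$ letters of $W_{i+1}$. Then reveal the remaining letters in order.

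Suppose that $t\bmod T\in[k,T)$ and that the $k_i$ letters ending at $t$ are not $k_i$-critical. By (A3), the corresponding prefix of the witness is not $k$-critical. Admissibility and two applications of (A1) then give $X_{t+1}=\sigma(U_i,X_{t-k_i+1:t})$.

Thus a letter is determined by what has been revealed, except on an event of probability at most $f_i+k/T$. That event is itself determined by what has been revealed. The chain rule gives

$$\mathbb H(W_{i+1})\le\log T+\mathbb H(U_i)+k_i\log K+k_{i+1}(f_i+1/M)\log K .$$

Using (5) and $4/M\le\eta$, we obtain

$$E_{i+1}\le f_i+4/M\le2f_i. \tag{7}$$

*Iteration.* By (7), $E_{i+1}+\eta\le3f_i$. Substituting in (6) yields

$$E_i+\eta\ge(1+\beta/6)(E_{i+1}+\eta).$$

Consequently $2\ge E_0+\eta\ge(1+\beta/6)^J\eta>e^{J\beta/12}\eta\ge2$, a contradiction. □

### A.3 Counting the remaining paths

*Proof of Theorem 4.1.* Let $u\notin\mathcal E$. An admissible word of length $T$ is determined by its first $k$ letters and the letters following its critical prefixes. The number of such words is therefore at most

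$$K^{k+\eta T}\le K^{\beta T}=e^{\omega\xi T/2}.$$

There are at most $2e^{\omega k}\le2e^{\omega\xi T/4}$ cells. Let $\mathcal W$ contain every word of length at most $T$ that is $k$-admissible for some $u\notin\mathcal E$. Since admissible words extend,

$$|\mathcal W|\le2(T+1)e^{3\omega\xi T/4}.$$

By (N), the set of $u$ for which some $w\in\mathcal W$ has $\Delta(u,w)\le2Le^{-\omega T}$ has measure at most $4L^2(T+1)e^{-\omega\xi T/4}$.

Take $u$ outside this set and outside $\mathcal E$. Let $w$ be $k$-admissible for $u$, of any length. Its last $\min\{|w|,T\}$ letters form a word of $\mathcal W$, so (F) gives $\Delta(u,w)>Le^{-\omega T}$. Thus $\gamma^*(u)\ge e^{-\omega T}$. Lemma A.1 and (5) now give

$$\mu\{\gamma^*<e^{-\omega T}\}\le8L^2e^{-\omega\xi k_0/2}=8L^2(e^{-\omega T})^\alpha,\qquad\alpha=\frac{\xi}{2M^{J+1}}.$$

This holds for every large integer $k_0$, and consecutive bounds differ by the factor $e^{\omega\xi/2}$. Monotonicity gives (3) for all $\varepsilon$ after enlarging the constant. Finally, $2/\xi\le1/\beta$, so $\log(1/\alpha)=O(\beta^{-1}\log^2(1/\beta))$. □

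## B Generic Margins

### B.1 Verifying the three conditions

For a word $w$, let $y_j(u,w)$ be the stage-$(|w|+1)$ score when the earlier response states are forced to equal $w$. The state law evolves by the matrices

$$G_z^u(s,s')=\sum_{a,b}\pi_u(a\mid s)g(b\mid s,z)P(s'\mid s,a,b).$$

Their rows are mixtures of rows of $P$. For $u\in[0,1]$, condition (2) therefore gives $\|vG_z^u\|_1\le\lambda\|v\|_1$ for every real zero-sum vector $v$. The same holds for complex zero-sum $v$, because $\|v\|_1=\frac14\int_0^{2\pi}\|\mathrm{Re}(e^{i\varphi}v)\|_1\,d\varphi$.

**Forgetting.** Suppose two words share their last $k$ letters. Their occupancies at lag $i\le k$ differ by at most $2\lambda^{k-i}$, and those at larger lags differ by at most $2$. Since $(k+1)\lambda^{k/2}\le\sum_{i\ge0}\lambda^{i/2}\le2\tau$,

$$|y_j(u,w)-y_j(u,w')|\le2(k+1)\lambda^k+2\tau\lambda^{k+1}\le6\tau e^{-k/(2\tau)}. \tag{8}$$

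This proves (F) in both families, with $\omega=1/(2\tau)$. In family (b), (P) is immediate, and $\{u:\Delta(u,w)\le\varepsilon\}$ is covered by $m$ intervals of length $2\varepsilon$.

**Dependence on the exploration rate.** In family (a), each score is a polynomial in $u$. Let $\Omega$ be the set of complex numbers at distance less than $1/(4\tau)$ from $[0,1]$. Take $u\in\Omega$ and $u'\in[0,1]$ with $|u-u'|<1/(4\tau)$.

The matrix $G_z^u=G_z^{u'}+(u-u')(G_z^1-G_z^0)$ has row sums one. It contracts zero-sum vectors by the factor $\lambda(1+\frac1{2\tau})\le1-\frac1{2\tau}$. Hence

$$\|p_{h+1}^u-p_{h+1}^{u'}\|_1\le\Big(1-\frac1{2\tau}\Big)\|p_h^u-p_h^{u'}\|_1+2|u-u'|,$$

and so $\|p_h^u-p_h^{u'}\|_1\le4\tau|u-u'|$. Using $\|\pi_u(\cdot\mid s)\|_1\le3/2$, we get

$$\|d_h^u-d_h^{u'}\|_1\le8\tau|u-u'|,\qquad|y_j(u,w)-y_j(u',w)|\le8\tau^2|u-u'|. \tag{9}$$

Chaining along the segment extends (9) to all $u,u'\in[0,1]$, which proves (P). It also follows that $|y_j(\cdot,w)|\le4\tau$ on $\Omega$. The anchor gives $|y_j(1,w)|\ge\kappa$. The following standard estimate supplies (N).

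**Lemma B.1.** *There is an integer $N_0=N_0(\lambda,\kappa)$ with the following property. If $f$ is holomorphic on $\Omega$, $|f|\le4\tau$ and $|f(1)|\ge\kappa$, then $\{u\in[0,1]:|f(u)|\le\varepsilon\}$ is covered by $N_0$ intervals of length $N_0\varepsilon^{1/N_0}$.*

*Proof.* Let $\chi$ map $\Omega$ conformally onto the unit disc, with $\chi(1)=0$. Choose $\varrho<\varrho'<1$ with $|\chi|\le\varrho$ on $[0,1]$, and put $F=f\circ\chi^{-1}/(4\tau)$.

By Jensen's formula, $F$ has at most $\log(4\tau/\kappa)/\log(1/\varrho')$ zeros $\zeta_i$ in $|\zeta|<\varrho'$. Divide $F$ by their Blaschke product. The quotient is bounded by one, has no zeros in that disc, and has modulus at least $\kappa/(4\tau)$ at the origin. Harnack's inequality for minus its log-modulus bounds its modulus below on $|\zeta|\le\varrho$ by some $c=c(\lambda,\kappa)>0$. Therefore

$$|f(u)|\ge c\prod_i\frac{|\chi(u)-\zeta_i|}2\qquad(u\in[0,1]).$$

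Let $N_1\ge1$ bound the number of zeros. If $|f(u)|\le\varepsilon<c$, then $\chi(u)$ lies within $2(\varepsilon/c)^{1/N_1}$ of some $\zeta_i$. The map $\chi^{-1}$ is Lipschitz on $|\zeta|\le\varrho$, which gives the cover. For $\varepsilon\ge c$, a single interval suffices once $N_0$ is large. □

### B.2 Proof of Theorem 4.2

In both families, $\{u:\Delta(u,w)\le\varepsilon\}$ is covered by $mN_0$ intervals of length $N_0\varepsilon^{1/N_0}$, for a suitable $N_0$. Hence (N) holds for Lebesgue measure, with $\xi=1$ in family (b). Theorem 4.1 gives the tail bound and its stated dependence on the parameters.

If $|u'-u|<\gamma(u)/L$, then (P) and induction show that $u'$ has the same path as $u$ and a positive margin. Thus $Z_0=\{\gamma=0\}$ is closed.

Suppose $Z_0$ had positive Hausdorff dimension. Frostman's lemma (Mattila, 1995, Theorem 8.8) would give $t\in(0,1]$ and a probability measure $\mu$ on $Z_0$ with $\mu(I)\le c|I|^t$ for every interval $I$. This measure satisfies (N) with $\xi=t/N_0$. Theorem 4.1 would then give $\mu(Z_0)=0$, a contradiction.

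If $\gamma(u)>0$, choose $k$ with $Le^{-\omega k}<\gamma(u)$. By (F), two stages preceded by the same $k$ labels receive the same label. Some window of length $k$ repeats, and the path is periodic from then on.

Finally, the stationary policies form a polytope of dimension $D\le SA$. The case $D=0$ is trivial. Otherwise a uniform point has the form $\pi^\circ+t(\pi-\pi^\circ)$, where $\pi$ is a random boundary point and $t$ is independent with density $Dt^{D-1}\le D$. Condition on $\pi$ and apply case (a). □

### B.3 Proofs for Section 6

*Proof of Proposition 6.1.* Suppose $\gamma(u)\ge9\tau^2n^{-1/3}$. By (9), every rate within $n^{-1/3}$ of $u$ has the same response path, and its stage rewards differ by at most $8\tau n^{-1/3}$.

The number $N$ of retained episodes is binomial with mean at least $n^{2/3}$. Sampling error and the event $N=0$ together contribute at most $\mathbb E(N\vee1)^{-1/2}\le\sqrt2\,n^{-1/3}$ to the normalized error. The remaining rates have measure at most $C(9\tau^2n^{-1/3})^\alpha$, and their normalized error is at most one. □

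*Proof of Theorem 6.2.* Fix $x_0\in X$. Let $F_w$ be the composition of the maps along $w$, and put $y_j(u,w)=\ell_j(F_wx_0)-u$. Contraction, boundedness and Hölder continuity give constants $L\ge1$ and $\omega\in(0,1/2]$ such that

$$|\ell_j(F_wx)-\ell_j(F_wx')|\le Le^{-\omega|w|}\qquad\text{for all }x,x'\in X. \tag{10}$$

Hence (F) and (P) hold, and each sublevel set is covered by $m$ intervals of length $2\varepsilon$. Appendix A proves (3) for $\gamma^*$. The Frostman argument therefore shows that the Borel set $\{\gamma^*=0\}$ has dimension zero.

Fix $u$ with $\gamma^*=\gamma^*(u)>0$. By (10), the itinerary of any initial point is $k$-admissible for every $k$. All its prefixes therefore have $\Delta\ge\gamma^*$.

Choose $k$ with $Le^{-\omega k}<\gamma^*/2$. After $k$ steps, every orbit satisfies $|\ell_j-u|>\gamma^*/2$ for all $j$. By (10), its next label is then determined by its last $k$ labels. The itinerary is thus eventually periodic, with period at most $K^k$.

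The composition along one period has a unique attracting fixed point. The orbit converges to the corresponding cycle. This cycle also satisfies $|\ell_j-u|\ge\gamma^*/2$, so it is a periodic orbit of $f_u$. There are only finitely many words of length at most $K^k$, and hence finitely many such cycles. □

## C Proof of the End-to-End Guarantee

**Concentration.** Each estimated logging score averages independent unbiased terms lying in an interval of length $2\tau$. Hoeffding's inequality bounds its error by $\tau\sqrt{2\iota/n_0}$, except with probability $2e^{-\iota}$. When all these bounds hold, every accepted label is correct.

Condition on the first half of the data. The retained transitions are independent. The multinomial bound of Weissman et al. (2003) states that $N$ samples on $S$ points have $\ell_1$ error at most $\sqrt{2(S\log2+\iota)/N}$, except with probability $e^{-\iota}$. This radius is at most $2\sqrt{S\iota/N}$. Together with Hoeffding's inequality for rewards, it shows that $P$ is feasible in the linear program and that, row by row,

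$$\|\widehat P-P\|_1\le\Gamma,\qquad|\widehat r-r|\le\Gamma,\qquad\|\widehat g-g\|_1\le\Lambda. \tag{11}$$

By Chernoff's bound, each policy or cell count with mean at least $8\iota$ is at least half its mean, except with probability $e^{-\iota}$. The failure probabilities sum to at most $\delta$. None of these events involves the target.

**Proof of Theorem 4.3(i).** We show by induction that $\|\widehat p_h-p_h\|_1\le e_h$ and that the computed labels are correct. If the occupancy bound holds through stage $h$, each score has error at most $\tau\max_{i\le h}e_i$. Passing the test therefore implies $\widehat z_h=z_h$ and $\min_j|y_{j,h}|>1/n$.

Let $G$ and $\widehat G$ be the true and estimated state kernels at this label. Then

$$\widehat p_{h+1}-p_{h+1}=(\widehat p_h-p_h)G+\widehat p_h(\widehat G-G).$$

The first term has norm at most $\lambda e_h$. The identity $\widehat g\widehat P-gP=\widehat g(\widehat P-P)+(\widehat g-g)P$ and (11) bound the second by $\Xi_h$. This closes the induction. The same decomposition for rewards gives $|\widehat v_h-v_h|\le e_h+\Xi_h$.

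Suppose the loop stops at stage $t'$, whose preceding window matches that of $t$. For $h\ge t'$, let $h^*\in[t,t')$ be congruent to $h$ modulo $t'-t$. We claim that $h$ and $h^*$ are preceded by the same $k$ true labels.

This holds at $h=t'$. If it holds at $h$, then (8) shows that the two sets of scores differ by at most $1/n$. Since the scores at $h^*$ exceed $1/n$ in absolute value, $z_h=z_{h^*}$. The claim follows for $h+1$. Contraction now gives $|v_h-v_{h^*}|\le\lambda^k\le1/n$, which proves (i).

**Proof of Theorem 4.3(ii).** Scores are at most $2\tau$ in absolute value, so the hypothesis implies $n\nu_{\min}\ge8\iota$. Each label radius is then at most $2\tau\sqrt{\iota/(n\nu_{\min})}<\gamma_{\log}/2$, and every label is accepted.

We next have

$$\Gamma(x)\le6\sqrt{\frac{S\iota}{n\bar d(x)}},\qquad\Lambda(s,z)\le6\sqrt{\frac{B\iota}{n\bar d(s,z)}}.$$

For cells with mean count at least $8\iota$, this follows from the count bound. For the other cells, it follows from the cap at $2$. Coverage and Cauchy–Schwarz now bound the mean of $\Gamma+\Lambda$ under each **true** target occupancy by $\epsilon_n$.

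While the algorithm runs, its labels are correct. Write

$$\widehat p_{h+1}-p_{h+1}=(\widehat p_h-p_h)\widehat G+p_h(\widehat G-G).$$

The kernel $\widehat G$ contracts by $\lambda$ because $\widehat P$ satisfies (2). The identity $\widehat g\widehat P-gP=g(\widehat P-P)+(\widehat g-g)\widehat P$ bounds the second term by $\epsilon_n$. Hence $\|\widehat p_h-p_h\|_1\le\tau\epsilon_n$, and the joint occupancies differ by at most $2\tau\epsilon_n$.

Since $\Gamma+\Lambda\le4$, we obtain $\Xi_h\le9\tau\epsilon_n$ and $e_h\le9\tau^2\epsilon_n$. Also $\epsilon_n\ge1/n$. Therefore

$$\gamma(\pi)\ge20\tau^3\epsilon_n>2\tau\max_{i\le h}e_i+1/n .$$

The test passes at every stage, and $\widehat\epsilon\le20\tau^2\epsilon_n$. □

## D Proof of the Exponent Lower Bound

*Proof of Theorem 5.2.* Fix an integer $q>J$ and put $\ell=\lambda(1-\lambda)4^{-q}$. Consider $u\in(0,\ell)$ with $u/\ell$ not dyadic. Split the binary digits of $u/\ell$ into blocks $D_1,D_2,\dots$ of length $q$.

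**The intended path.** The path consists of packets $r=1,\dots,2^J$. The payload of packet $r$ lists, in order:

1. the number $r$, written in $q$ bits;
2. the new block $D_r$;
3. for each $i=0,\dots,J-1$, the block $D_{2^i+(r\bmod2^i)}$ if $r\ge2^i$, and $q$ zeros otherwise.

A packet is the header $011$ followed by its payload, with a $0$ inserted before each payload bit. The pattern $11$ thus occurs only in headers. Each packet has length $p=3+2(J+2)q\le9Jq$, and the path has length $T=2^Jp$.

Every repeated block has index at most $r$. Hence each bit of the path is either determined by the earlier bits or is the first digit not yet shown.

Call a prefix $w$ of such a path *realized*. Its digits confine $u$ to a closed interval $I(w)\subseteq[0,\ell]$. Let $Q(w)$ be the left endpoint if the next bit must be $1$, the right endpoint if it must be $0$, and the midpoint otherwise. The rule $z=\mathbf 1\{u>Q(w)\}$ generates the intended path. At its end,

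$$|Q(w)-u|<\ell\,2^{-q2^J}. \tag{12}$$

**Forgetting.** Suppose two realized words share their last $k$ letters. This window contains $n'\ge k/p-2$ complete packets, which can be located by their headers and identified by their numbers.

If $2^{i+1}\le n'$, the last $2^i$ of these packets have $r\ge2^i$ and cover every residue modulo $2^i$. They therefore display $D_{2^i},\dots,D_{2^{i+1}-1}$. So the window determines an initial run of at least $n'/2-1\ge k/(2p)-2$ blocks. Since $2^{-1/(18J)}\le\lambda$,

$$|Q(w)-Q(w')|\le\ell\,4^q\,2^{-k/(18J)}\le(1-\lambda)\lambda^{k+1}. \tag{13}$$

**Realization by a game.** The learner has one action, and the opponent plays $b=z$. A state is a binary word of length at most $T$, flagged *fresh* or *restarted*. The initial state is the fresh empty word. With probability $1-\lambda$, the next state is the restarted empty word. Otherwise $b$ is appended, unless the word already has length $T$. This kernel satisfies (2).

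After a history $w$ of length $t\le T$, the fresh word $w$ has mass $\lambda^t$. For each $k<t$, the restarted word $w^{(k)}$ has mass $(1-\lambda)\lambda^k$.

For every suffix $v$ of a realized word, let $\widetilde Q(v)$ be the value of $Q$ at one fixed realized word ending in $v$. Let $v^-$ be $v$ without its oldest letter, and set $\widetilde Q(v^-)=0$ when $v$ is empty. For such suffixes $v$ and realized words $w$, define

$$\psi(v,\text{restarted})=\frac{\widetilde Q(v)-\widetilde Q(v^-)}{(1-\lambda)\lambda^{|v|}},\qquad\psi(w,\text{fresh})=\frac{Q(w)-\widetilde Q(w^-)}{\lambda^{|w|}}.$$

Set $\psi=0$ on all other states. By (13) and $\ell\le1-\lambda$, we have $\|\psi\|_\infty\le1$. For every realized $w$, the sum $\langle\psi,p_{t+1}\rangle$ telescopes to $Q(w)$. The single score $\langle\psi,p_h\rangle-u$ therefore implements the rule.

**Conclusion.** By (12), almost every $u\in(0,\ell)$ has margin below $\ell2^{-q2^J}$. Bound (3) forces $\ell\le C(\ell2^{-q2^J})^\alpha$. Take logarithms, divide by $q$, and let $q\to\infty$. This gives $\alpha(2+2^J)\le2$, so $\alpha\le2^{1-J}$. □
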